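\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Nb}{\mathbb{N}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\WF}{\mathrm{WF}}
\newcommand{\Sig}{\boldsymbol{\Sigma}^1_2}

\begin{document}
\title{A criterion for nonparametric estimation of ergodic processes and its exact complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the classes of binary ergodic processes whose distributions can be estimated with any prescribed accuracy, from one sample path and with positive probability, by a countable family of stopping rules. Such a family exists if and only if some bounded lower semicontinuous loss function, affine in the true distribution, has a downward jump at every member of the class. Estimability therefore depends only on the convex geometry of the stationary measures. It is then shown that the logical complexity of this criterion cannot be lowered: the set of binary subshifts whose ergodic measures form an estimable class is $\Sig$-complete, and it remains so among minimal subshifts. We also show that the class of all ergodic binary random fields on a countably infinite group is estimable if and only if the group has Kazhdan's property (T).
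\end{abstract}

\begin{IEEEkeywords}
ergodic process, nonparametric estimation, cutting and stacking, Choquet simplex, projective hierarchy.
\end{IEEEkeywords}

\section{Introduction}

Suppose that one path of a stationary ergodic binary process is observed, and that the probability of a given word must be reported to within $1/k$. The observer may read as much of the path as desired, but has to stop. In this paper we determine the classes of processes for which this can be done.

Write $\Nb=\{1,2,\ldots\}$, $S$ for the finite binary words, and $\Omega=\{0,1\}^{\Nb}$. For $x\in S$, $\Delta(x)$ is the cylinder of $x$, and $P(x):=P(\Delta(x))$. For sequences of any kind, $|y|$ is the length, $y|n$ is the initial segment of length $n$, and $\sqsubseteq$, $\sqsubset$ denote prefix and proper prefix.

We use the setting of Takahashi \cite{tak1,tak2}. An \emph{estimator} is a partial function $f:S\times\Nb\times S\to\Qb$ such that, once $f(x,k,y)$ is defined, $f(x,k,z)=f(x,k,y)$ for all $z\sqsupseteq y$. This value is denoted by $f(x,k,\omega)$ for $\omega\in\Delta(y)$. The estimator $f$ \emph{estimates} $P$ if
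\begin{equation}\label{success}
P\bigl(\omega\mid \forall x,k\ \ f(x,k,\omega)\text{ is defined and }|f(x,k,\omega)-P(x)|<1/k\bigr)>0 .
\end{equation}
We call a class $C$ of ergodic processes \emph{estimable} if there is a countable set $F$ of estimators such that each $P\in C$ is estimated by some $f\in F$.

Takahashi proved that the class of zero-entropy ergodic processes is not estimable. He also noted that a computable convergence rate in the ergodic theorem is sufficient for estimation, and proved that it is not necessary. This leaves the question of which classes are estimable.

A \emph{subshift} is a nonempty closed shift-invariant set $X\subseteq\{0,1\}^{\Zb}$. Let $K(X)$ be its set of invariant probability measures, regarded as distributions on $\Omega$, with the weak topology. It is a compact metrizable Choquet simplex, and its extreme points are the ergodic measures. We call $X$ estimable if the class of these ergodic measures is estimable. The first theorem answers the question for an arbitrary class, since $X$ may be the full shift.

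\begin{theorem}\label{th1}
Let $X$ be a subshift, $K=K(X)$, and let $C\subseteq K$ be any set of ergodic measures. Then $C$ is estimable if and only if there is a lower semicontinuous function $e:K\times K\to[0,1]$, affine in its first argument, such that
\begin{equation}\label{jump}
\forall P\in C\qquad e(P,P)<\liminf_{Q\to P,\ Q\in K\setminus\{P\}}e(P,Q).
\end{equation}
\end{theorem}

One may read $e(P,Q)$ as the expected loss of proposing $Q$ when $P$ is true. If $K$ is a single point, the right side of (\ref{jump}) is $+\infty$. The criterion mentions neither samples nor the shift.

\begin{corollary}\label{cor1}
\begin{enumerate}
\item[(i)] If $K(X)$ and $K(X')$ are affinely homeomorphic, then $X$ is estimable if and only if $X'$ is.
\item[(ii)] If the ergodic measures are closed in $K(X)$, then $X$ is estimable.
\item[(iii)] If $K(X)$ has more than one point, every estimable class is meagre in $K(X)$. If in addition the ergodic measures are dense, then $X$ is not estimable.
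\end{enumerate}
\end{corollary}

In the full shift the zero-entropy ergodic measures are comeagre, because periodic measures are dense and entropy is upper semicontinuous. So (iii) contains Takahashi's theorem.

A binary random field on a countably infinite group $\Gamma$ becomes a distribution on $\Omega$ once $\Gamma$ is enumerated, and the definitions above apply to it. The property of $\Zb$ behind Takahashi's theorem can then be identified.

\begin{corollary}\label{cor2}
The class of all ergodic $\Gamma$-invariant distributions on $\{0,1\}^{\Gamma}$ is estimable if and only if $\Gamma$ has Kazhdan's property (T).
\end{corollary}

Theorem~\ref{th1} asks for the existence of a function. One would like a criterion that can be checked on $X$ directly, or a description of what obstructs estimation. The second theorem sets an exact limit to such results. Identify a subshift with its language, so that the subshifts form a compact subset of $\{0,1\}^S$. A set is $\Sig$ if it is a projection of a coanalytic set, and $\boldsymbol{\Pi}^1_2$ if its complement is $\Sig$. A $\Sig$ set is \emph{complete} if every $\Sig$ subset of $\Omega$ is its preimage under a continuous map, called a reduction. A complete set is not $\boldsymbol{\Pi}^1_2$; see \cite{kechris}.

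\begin{theorem}\label{th2}
The set of estimable subshifts is $\Sig$-complete. The reductions can be chosen so that all their values have zero topological entropy. Alternatively, they can be chosen so that all their values are minimal subshifts.
\end{theorem}

The estimators in Theorem~\ref{th1} need not be computable. This cannot be avoided, even for a computable model.

\begin{corollary}\label{cor3}
Let $z\subseteq\Nb$ be a (lightface) $\Delta^1_2$ set, for example the halting problem or Kleene's $\mathcal O$. There is an estimable zero-entropy subshift with decidable language, one of whose ergodic measures is not estimated by any estimator that is partial computable in $z$.
\end{corollary}

\begin{remark}
Criteria are known for hypothesis testing. Dembo and Peres \cite{dp} and Nobel \cite{nobel} use separation by $F_\sigma$ sets, and Larsson, Ramdas and Ruf \cite{lrr} use closed convex hulls among finitely additive measures. For ergodic processes, D.~Ryabko \cite{dryabko} characterizes the hypotheses that can be tested at every fixed level against their complement: the hypothesis must have full mass in the ergodic decomposition of each measure in its closure. For Borel hypotheses this condition is coanalytic. By Theorem~\ref{th2}, estimability has no coanalytic criterion.

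Estimability is also a probabilistic analogue of decomposing a function into countably many continuous ones. For Baire class one functions on analytic sets, Solecki \cite{solecki} found a single obstruction to such a decomposition. No theorem of that kind holds here. Indeed, suppose that $X$ failed to be estimable exactly when some obstruction, coded by a real, stood in a coanalytic relation to $X$. Then the set in Theorem~\ref{th2} would be $\boldsymbol{\Pi}^1_2$.
\end{remark}

\begin{remark}
Several ideas in the proofs come from earlier work. Lower semicontinuous functions of a sample and a measure are the uniform tests of Levin and G\'acs, and they are used to identify a measure from a random point in \cite{bghrs,bm}. Deceiving a rule by long imitations of other processes goes back to Bailey \cite{bailey} and B.~Ryabko \cite{bryabko}; see also \cite{mw,tak2}. Reductions from trees are used in ergodic theory by Foreman, Rudolph and Weiss \cite{frw}. Todor\v{c}evi\'c and Vidny\'anszky \cite{tv} use $\Sig$-completeness to exclude lists of obstructions for Borel graphs. The conditions in Section~\ref{sec-neg} are modelled on Hechler forcing.
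\end{remark}

\section{Proof of Theorem 1}

Let $Y\subseteq\Omega$ be the set of right halves of points of $X$. Thus $K$ is the set of shift-invariant probability measures on $Y$.

\subsection{Necessity}

For an estimator $f$, the set
\[
W:=\{(\omega,Q)\in\Omega\times K\mid \exists x,k\ \ f(x,k,\omega)\text{ is defined and }|f(x,k,\omega)-Q(x)|>1/k\}
\]
is open. Let $W_Q$ be its section at $Q$, and put $e_f(\mu,Q):=\mu(W_Q)$. This is affine in $\mu$. It is the supremum of $\mu(L)$ over clopen sets $L\subseteq W_Q$, and by compactness each such $L$ lies in $W_{Q'}$ for all $Q'$ near $Q$. Hence $e_f$ is lower semicontinuous.

Suppose that $f$ estimates $P$, and let $G$ be the event in (\ref{success}). Then $G$ is disjoint from $W_P$. For $Q\ne P$ we have $G\subseteq W_Q$, as is seen by choosing $x,k$ with $|P(x)-Q(x)|>2/k$. So for every clopen $L\subseteq W_P$ and all $Q\neq P$ near $P$, we have $e_f(P,Q)\ge P(L)+P(G)$. Therefore
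\[
\liminf_{Q\to P,\ Q\ne P}e_f(P,Q)\ge e_f(P,P)+P(G).
\]
Given estimators $f_1,f_2,\ldots$ for $C$, put $e:=\sum_j2^{-j}e_{f_j}$. At each $P\in C$ one summand has a jump and all summands are lower semicontinuous, so (\ref{jump}) holds.

\subsection{Representation of the loss}

For a nonnegative Borel function $t$ on $Y\times K$, write $\hat t(\mu,Q):=\int t(\omega,Q)\,d\mu(\omega)$.

\begin{lemma}\label{sep}
Let $r:K\to(0,\infty)$ be affine and lower semicontinuous. Let $A\subseteq K\times\Rb$ be nonempty, compact and convex, with $s<r(\mu)$ for all $(\mu,s)\in A$. Then there is a continuous $\psi:Y\to(0,\infty)$ such that $\int\psi\,d\mu<r(\mu)$ for all $\mu\in K$, and $s<\int\psi\,d\mu$ for all $(\mu,s)\in A$.
\end{lemma}

\begin{proof}
Let $A'$ be the convex hull of $A$ and of the points $(\nu,0)$, where $\nu$ ranges over all probability measures on $Y$. It is compact in the weak$^*$ topology. Let $B:=\{(\mu,s)\mid\mu\in K,\ s\ge r(\mu)\}$, which is closed and convex.

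A point of $A'$ has the form $(\lambda\mu+(1-\lambda)\nu,\lambda s)$ with $(\mu,s)\in A$. If $\lambda=1$, it is not in $B$. If $\lambda<1$ and its first coordinate is in $K$, then $\nu$ is invariant and $\lambda s<\lambda r(\mu)+(1-\lambda)r(\nu)$. Hence $A'\cap B=\emptyset$.

By the Hahn--Banach theorem there are a continuous $\psi_0$ on $Y$ and reals $\kappa,\gamma$ such that $\int\psi_0\,d\mu+\kappa s$ is less than $\gamma$ on $A'$ and greater than $\gamma$ on $B$. Each $\mu\in K$ has a point of $A'$ lying below a point of $B$, so $\kappa>0$. Take $\psi:=(\gamma-\psi_0)/\kappa$. It is positive because $A'$ contains $(\nu,0)$ for every point mass $\nu$.
\end{proof}

\begin{lemma}\label{rep}
Let $e:K\times K\to[1,2]$ be lower semicontinuous and affine in its first argument. Then there are continuous functions $0=t_0\le t_1\le\cdots$ on $Y\times K$ whose supremum $t$ satisfies $\hat t=e$.
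\end{lemma}

\begin{proof}
Call $h:K\times K\to\Rb$ a minorant if it is continuous, affine in its first argument, and everywhere less than $e$.

Given $s<e(\mu_0,Q_0)$, apply Lemma~\ref{sep} with $r=e(\cdot,Q_0)$ and $A=\{(\mu_0,s)\}$. By compactness, $\int\psi\,d\mu<e(\mu,Q)$ for all $\mu\in K$ and all $Q$ in a neighbourhood of $Q_0$. Let $\chi:K\to[0,1]$ be continuous and supported in this neighbourhood, with $\chi(Q_0)=1$. Then $\chi(Q)\int\psi\,d\mu$ is a minorant that exceeds $s$ at $(\mu_0,Q_0)$. So $e$ is the supremum of its minorants. By the Lindel\"of property it is the supremum of a sequence $h_1,h_2,\ldots$ of them.

Suppose that $t_{n-1}$ is given and $\hat t_{n-1}<e$. For each $Q$, apply Lemma~\ref{sep} with $r=(e-\hat t_{n-1})(\cdot,Q)$ and with $A$ the graph of $(h_n-\hat t_{n-1})(\cdot,Q)$. We obtain $\psi_Q>0$ such that
\[
\forall\mu\in K\qquad h_n(\mu,Q')<\hat t_{n-1}(\mu,Q')+\textstyle\int\psi_Q\,d\mu<e(\mu,Q')
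\]
for $Q'=Q$, and hence, by compactness, for all $Q'$ in a neighbourhood of $Q$. Take a partition of unity $(\chi_i)$ subordinate to finitely many of these neighbourhoods, belonging to points $Q_i$. Put
\[
t_n(\omega,Q):=t_{n-1}(\omega,Q)+\textstyle\sum_i\chi_i(Q)\psi_{Q_i}(\omega).
\]
Then $h_n<\hat t_n<e$. Monotone convergence gives $\hat t=e$.
\end{proof}

\subsection{Sufficiency}

Let $e$ be as in Theorem~\ref{th1}. Fix a countable family of closed subsets of $K$ that contains a neighbourhood base at every point. For $V$ in this family and rationals $0\le\alpha<\beta$, define the \emph{piece}
\begin{equation}\label{piece}
E(V,\alpha,\beta):=\{P\in V\mid e(P,P)\le\alpha\text{ and }\forall Q\in V\setminus\{P\}\ \ e(P,Q)>\beta\}.
\end{equation}
By (\ref{jump}), the countably many pieces cover $C$. It suffices to find one estimator for all ergodic members of a piece.

Let $(U\varphi)(\omega):=\varphi(\omega_2\omega_3\cdots)$ and $A_n:=\frac1n\sum_{i<n}U^i$. We use two facts about an ergodic $P$ \cite{krengel}:
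\begin{enumerate}
\item[(E1)] $P(\sup_nA_n\varphi>b)\le b^{-1}\int\varphi\,dP$ for integrable $\varphi\ge0$ and $b>0$.
\item[(E2)] For almost every $\omega$, $A_n\varphi(\omega)\to\int\varphi\,dP$ for all continuous $\varphi$.
\end{enumerate}

Apply Lemma~\ref{rep} to $e+1$, and let $A_n$ act on the first argument of $t$. The set
\[
H:=\{(\omega,Q)\in Y\times V\mid\forall n\ \ A_nt(\omega,Q)\le\beta+1\}
\]
is compact, since $t$ is lower semicontinuous. Let $H(\omega)$ be its section at $\omega$. For $y\in S$, let $H(y)$ be the union of the sets $H(\omega)$ over $\omega\in\Delta(y)\cap Y$. The sets $H(\omega|n)$ are compact and decrease to $H(\omega)$.

On the query $(x,k)$, the estimator reads until the observed word $y$ has the following property: $H(y)\neq\emptyset$, and some rational $q$ satisfies $|q-Q(x)|<1/k$ for all $Q\in H(y)$. It outputs the first such $q$ in a fixed enumeration. If $H(\omega)=\{P\}$, then every query is answered, and all answers are correct for $P$.

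Let $P$ be an ergodic member of the piece. By (E1), $P\in H(\omega)$ with probability at least $1-(\alpha+1)/(\beta+1)>0$. If $\omega$ satisfies (E2) and $Q\in V\setminus\{P\}$, then
\[
\liminf_nA_nt(\omega,Q)\ge\sup_j\hat t_j(P,Q)=e(P,Q)+1>\beta+1,
\]
so $Q\notin H(\omega)$. Thus $H(\omega)=\{P\}$ with positive probability. This proves Theorem~\ref{th1}.\qed

\subsection{Proof of Corollaries 1 and 2}

Corollary~\ref{cor1}(i) holds because an affine homeomorphism preserves both the extreme points and the criterion.

For (ii), let $\xi_\mu$ be the ergodic decomposition of $\mu$. When the ergodic measures form a compact set, $\mu\mapsto\xi_\mu$ is affine and continuous, being the inverse of the barycentre map. Then $e(\mu,Q):=1-\xi_\mu(\{Q\})$ is lower semicontinuous. For ergodic $P$ it satisfies $e(P,P)=0$ and $e(P,Q)=1$ for $Q\neq P$.

For (iii), we show that each piece (\ref{piece}) is nowhere dense. Its closure lies in the closed set $\{P\in V\mid e(P,P)\le\alpha\}$. Suppose that this closure contains a nonempty relatively open convex set $O\subseteq K$. Choose distinct $P_1,P_2\in O$ in the piece, and let $\mu\in O$ be their midpoint. Then
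\[
e(\mu,\mu)=\tfrac12e(P_1,\mu)+\tfrac12e(P_2,\mu)>\beta,
\]
a contradiction. The last assertion follows from Baire's theorem, since the ergodic measures form a $G_\delta$ set.

For Corollary~\ref{cor2}, take $Y=\{0,1\}^\Gamma$, and let $K$ be the simplex of $\Gamma$-invariant measures. Put $U\varphi(\omega):=\sum_{\gamma}p(\gamma)\varphi(\gamma\omega)$, where $p$ is a strictly positive probability vector on $\Gamma$. This operator preserves continuity, and it preserves lower semicontinuity of nonnegative functions. By strict convexity of $L^2(P)$, its fixed functions are $\Gamma$-invariant. So (E1) and (E2) follow from Hopf's maximal inequality and ergodic theorem for positive $L^1$--$L^\infty$ contractions \cite{krengel}. The proofs of Theorem~\ref{th1} and Corollary~\ref{cor1} now apply unchanged. Glasner and Weiss \cite{gw} proved that the ergodic measures are closed in $K$ if $\Gamma$ has property (T), and dense in $K$ otherwise. Apply (ii) and (iii).\qed

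\section{Cutting and stacking}

We attach a subshift $X_T$ to every tree $T$. Informally, a process is built from a sequence of instructions, and an instruction may fill almost all of the next column with long imitations of other processes. Each $w\in\Omega$ is a possible key for recognizing genuine instructions, and only a small share of the imitations may pass any one key. The tree determines whether some key accepts all genuine instructions.

\subsection{Trees}

A \emph{tree} is a set $T$ of pairs $(v,s)\in\{0,1\}^n\times\Nb^n$, $n\ge0$, that is closed under taking initial segments. A \emph{branch over} $w\in\Omega$ is an $s\in\Nb^{\Nb}$ with $(w|n,s|n)\in T$ for all $n$. Let $\WF(T)$ be the set of $w$ over which there is no branch. By the tree representation of coanalytic sets \cite{kechris}, the set $\{T\mid\WF(T)\ne\emptyset\}$ is $\Sig$-complete.

For $h\in\Nb^n$ with $n\ge1$, define the clopen set
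\[
D(h):=\{w\in\Omega\mid (w|n,s)\notin T\text{ for all }s\in\Nb^n\text{ with }s\le h\text{ coordinatewise}\}.
\]
It grows when $h$ is extended, and it shrinks when entries of $h$ are increased. For $h\in\Nb^\Nb$, put $D(h):=\bigcup_nD(h|n)$.

\begin{lemma}\label{trees}
\begin{enumerate}
\item[(i)] If $w\in\WF(T)$, then $w\in D(h)$ for every $h\in\Nb^\Nb$.
\item[(ii)] If $\WF(T)=\emptyset$, then for every probability measure $\nu$ on $\Omega$ and every $\delta>0$ there is $h\in\Nb^\Nb$ with $\nu(D(h))<\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is K\"onig's lemma. Part (ii) is the usual capacitability argument. Let $J_n$ be the set of $w$ having a branch $s$ with $s_i\le h_i$ for $i\le n$. It is analytic, hence measurable. We have $J_0=\Omega$, and $J_n$ increases to $J_{n-1}$ as $h_n\to\infty$. Choose $h_1,h_2,\ldots$ in turn so that $\nu(J_n)>1-\delta/2$. Since $J_n\cap D(h|n)=\emptyset$, we get $\nu(D(h))\le\delta/2$.
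\end{proof}

\subsection{Construction}

We define by induction finite sequences $\sigma$, called \emph{histories}, and words $u_\sigma\in S$. The terms of a history are called \emph{instructions}. They have the form $b=(\rho_1,\ldots,\rho_N;R)$, where $N,R\in\Nb$ and the $\rho_i$ are histories defined earlier.

Fix a G\"odel numbering $c$ of all such nested finite objects, independent of $T$, with $c(\emptyset)=0$ and
\[
c(\sigma b)>\max\{c(\sigma),c(\rho_1),\ldots,c(\rho_N),R\}.
\]
In particular $c(\sigma)\ge|\sigma|$. The \emph{marker} of $\sigma$ is the word $[\sigma]:=0^{c(\sigma)}1$, and $c(\sigma)$ is its \emph{code}. Each $u_\sigma$ will be a concatenation of markers. Such a factorization is unique, and ``the markers of $u_\sigma$'' refers to it.

For a history $\tau$, put
\[
D_n(\tau):=D\bigl(c(\tau|(n+1)),c(\tau|(n+2)),\ldots,c(\tau)\bigr)\quad\text{if }|\tau|>n,
\]
and $D_n(\tau):=\emptyset$ otherwise. For $|\rho|\ge n-1$, define the clopen set
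\[
B_n(\rho):=\bigcup\{D_n(\tau)\mid\tau\sqsupset\rho|(n-1),\ [\tau]\text{ is a marker of }u_\rho\}.
\]

The empty sequence is a history, with $u_\emptyset:=[\emptyset]=1$. Let $\sigma$ be a history of length $n-1$. An instruction following $\sigma$ is called \emph{plain} if it has the form $(\sigma;R)$. For $b=(\rho_1,\ldots,\rho_N;R)$, the sequence $\tau=\sigma b$ is a history if the following two conditions hold.
\begin{enumerate}
\item[(a)] Each $\rho_i$ is either $\sigma$, or a proper extension of $\sigma$ whose $n$th instruction is plain.
\item[(b)] For every $w\in\Omega$, $\#\{i\mid w\in B_n(\rho_i)\}\le2^{-n-2}N$.
\end{enumerate}
In that case put $L:=2^{2c(\tau)+3}\prod_i|u_{\rho_i}|$, let $v_i$ be the power of $u_{\rho_i}$ of length $L$, and define
\begin{equation}\label{word}
u_\tau:=[\tau]\,v_1\,[\tau]\,v_2\cdots[\tau]\,v_N\,[\tau].
\end{equation}

By induction, $u_\tau$ begins and ends with $[\tau]$, and its markers different from $[\tau]$ have smaller codes. So $u_\sigma$ has no marker of a proper extension of $\sigma$, and $B_n(\sigma)=\emptyset$. Plain instructions are therefore always allowed.

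Let $\pi_\sigma$ be the invariant measure on the periodic sequence with period word $u_\sigma$. For a fixed list $\rho_1,\ldots,\rho_N$, (\ref{word}) gives
\begin{equation}\label{mix}
\pi_{\sigma(\rho_1,\ldots,\rho_N;R)}\longrightarrow\frac1N\sum_{i=1}^N\pi_{\rho_i}\qquad(R\to\infty).
\end{equation}

\begin{lemma}\label{struct}
Let $\rho\sqsupseteq\sigma$ be histories. Then $u_\rho$ is a concatenation of copies of $u_\sigma$ and of markers $[\tau]$ with $\tau\sqsupset\sigma$. These markers fill at most a fraction $2^{-c(\sigma)-2}$ of $u_\rho$. Moreover
\begin{equation}\label{close}
\forall x\in S\qquad|\pi_\rho(x)-\pi_\sigma(x)|\le(|x|+1)2^{-c(\sigma)} .
\end{equation}
\end{lemma}

\begin{proof}
The copies of $[\tau]$ in (\ref{word}) fill a fraction at most $2(c(\tau)+1)/L\le2^{-c(\tau)-2}$ of $u_\tau$. If $\rho\sqsupset\sigma$, the histories listed in the last instruction of $\rho$ extend $\sigma$ and have codes below $c(\rho)$. Induction on $c(\rho)$ gives the decomposition, with fraction at most $\sum_{c(\sigma)<j\le c(\rho)}2^{-j-2}$.

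A window of length $|x|$ that starts at a random position of a copy of $u_\sigma$ leaves that copy with probability at most $|x|/|u_\sigma|$. Since $|u_\sigma|\ge2^{c(\sigma)}$, (\ref{close}) follows.
\end{proof}

The decomposition in Lemma~\ref{struct} is unique, since the markers outside the copies of $u_\sigma$ are exactly those with code above $c(\sigma)$.

An \emph{infinite history} is a sequence $a$ all of whose finite initial segments are histories. It defines a cutting and stacking construction \cite{shields,tak2}. The column $\mathcal C_n$ has name $u_{a|n}$. We obtain $\mathcal C_{n+1}$ by cutting $\mathcal C_n$ into equal slices and stacking them, with new levels for the markers, as in Lemma~\ref{struct}. By that lemma the total mass is finite, and after normalization the mass of $\mathcal C_n$ tends to $1$. The resulting transformation has rank one, so it is ergodic with zero entropy \cite{ferenczi}. The distribution of its name process is
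\[
P_a:=\lim_n\pi_{a|n}.
\]
If $a\sqsupset\sigma$, then (\ref{close}) also holds with $P_a$ in place of $\pi_\rho$.

Let $X_T$ consist of the bi-infinite sequences each of whose subwords occurs in some $u_\sigma$. Plain extensions of $\sigma$ give arbitrarily high powers of $u_\sigma$. Hence the language of $X_T$ is the set of all subwords of the words $u_\sigma$, and all $\pi_\sigma$ and $P_a$ belong to $K(X_T)$.

\subsection{The language and the ergodic measures}

\begin{lemma}\label{lang}
The language of $X_T$ is computable from $T$, uniformly in $T$. In particular $T\mapsto X_T$ is continuous.
\end{lemma}

\begin{proof}
Finitely many bits of $T$ decide, effectively, whether a given object is a history. A word with at most one $1$ occurs in $[\tau][\tau]$, and hence in $u_\tau u_\tau$, when $c(\tau)$ is large. So it suffices to prove the following. If a word $x$ of the language has length $\ell$ and at least two $1$'s, then it occurs in $u_{\sigma(\sigma;\ell)}$ for some history $\sigma$ with $c(\sigma)\le\ell$.

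Let $x$ occur in $u_\tau$, with $c(\tau)$ minimal. If $c(\tau)\le\ell$, take $\sigma=\tau$. Otherwise $x$ lies in $[\tau]v_i[\tau]$ for some $i$, in the notation of (\ref{word}). If $c(\rho_i)\le\ell$, take $\sigma=\rho_i$; the words $[\tau]v_i[\tau]$ and $u_{\sigma(\sigma;\ell)}$ have the same subwords of length $\ell$. If $c(\rho_i)>\ell$, then $[\tau]$ and $u_{\rho_i}$ both begin and end with a marker of code above $\ell$. Since $x$ has two $1$'s, it lies within one copy of $u_{\rho_i}$, contrary to minimality.
\end{proof}

\begin{lemma}\label{erg}
The ergodic measures of $X_T$ are the point mass at the zero sequence, the $\pi_\sigma$, and the $P_a$. In particular $X_T$ has zero topological entropy.
\end{lemma}

\begin{proof}
Let $Q$ be ergodic with $Q(1)>0$, and suppose that $Q$ differs from every $\pi_\sigma$. Choose $y\in X_T$ that is generic for $Q$ in both time directions and has $y_0=1$.

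For each $\ell$, place a copy of some word $u_\rho$ over an interval containing $[-\ell,\ell]$, so that it agrees with $y$ on $[-\ell,\ell]$. Unfolding (\ref{word}) gives a finite chain of nested copies of words $u_{\sigma_0},u_{\sigma_1},\ldots,u_\rho$ that contain position $0$. Here $[\sigma_0]$ is the marker ending at $0$, and $\sigma_j$ is listed in the last instruction of $\sigma_{j+1}$.

We claim that, along successive subsequences of $\ell$, each $\sigma_j$ and the position of its copy can be made constant. For $j=0$ this holds because $y$ has a $1$ to the left of $0$. Suppose that it holds for $j$. For large $\ell$ the chain continues, and the copy of $u_{\sigma_j}$ lies in a power of $u_{\sigma_j}$ that is followed by $[\sigma_{j+1}]$. If the right end of this power were unbounded, then $y$ would be eventually periodic and $Q=\pi_{\sigma_j}$. So the right end is bounded. If $c(\sigma_{j+1})$ were unbounded, then $y$ would be eventually zero. So there are finitely many possibilities for $\sigma_{j+1}$ and its position, and the claim follows.

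We obtain an infinite chain $\sigma_0,\sigma_1,\ldots$ with increasing codes, such that each $u_{\sigma_j}$ occurs in $y$ over position $0$. By genericity, $\pi_{\sigma_j}\to Q$.

We show by induction on $n$ that $\sigma_j|n$ is defined and constant for large $j$. Suppose that $\sigma_j\sqsupseteq\sigma$ for large $j$, where $|\sigma|=n-1$. Since the codes increase, $|\sigma_j|\ge n$ for large $j$. If $|\sigma_{j+1}|>n$, then $\sigma_j|n=\sigma_{j+1}|n$. If $|\sigma_{j+1}|=n$, then the $n$th instruction of $\sigma_j$ is plain by (a), while that of $\sigma_{j+1}$ is not, because it lists $\sigma_j\ne\sigma$. So from some point on the $n$th instruction changes at most once.

Thus the $\sigma_j$ converge to an infinite history $a$, and (\ref{close}) gives $Q=P_a$. The last assertion follows from the variational principle.
\end{proof}

\section{Proof of Theorem 2}

We show that $X_T$ is estimable if and only if $\WF(T)\neq\emptyset$.

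\subsection{Construction of an estimator}

\begin{proposition}\label{pos}
If $\WF(T)\ne\emptyset$, there is one estimator for which the probability in (\ref{success}) is at least $3/4$ under every $P_a$. Consequently $X_T$ is estimable.
\end{proposition}

\begin{proof}
Fix $w\in\WF(T)$. The estimator discards the sample up to and including its first $1$, and reads the rest as a sequence of markers. A marker that is read is a \emph{record} if its code exceeds those of all markers read before it. A marker $[\tau]$ is \emph{$n$-certified} if $w\in D_j(\tau)$ for all $1\le j\le n$. This implies $|\tau|>n$.

On the query $(x,k)$, the estimator takes the least $n\in\Nb$ with $(|x|+1)2^{-n}<1/k$. It waits for the first $n$-certified record $[\tau]$, and outputs $\pi_{\tau|n}(x)$. By (\ref{close}), the answer is correct for $P_a$ whenever $\tau|n=a|n$.

Fix $a$, and generate the sample from a random initial point of the cutting and stacking construction. We first check that the estimator stops almost surely. By Lemma~\ref{trees}(i), $[a|m]$ is $n$-certified for all large $m$. With probability tending to $1$ as $m\to\infty$, the initial point lies in $\mathcal C_m$ below the last marker of $u_{a|m}$. In that event a copy of $[a|m]$ is read, and the first such copy is a record.

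For $j\ge1$, write $u_{a|j}$ in the form (\ref{word}). Let $Z_j$ be the event that the initial point lies in $\mathcal C_j$, within one of the blocks $[a|j]v_i$ for which $w\in B_j(\rho_i)$. The $N$ blocks $[a|j]v_i$ have equal length. By (b), $Z_j$ has probability at most $2^{-j-2}$. Hence $\bigcup_jZ_j$ has probability at most $1/4$.

Suppose that, for some $n$, an $n$-certified record $[\tau]$ has $\tau|n\ne a|n$. Let $j\le n$ be least with $\tau|j\neq a|j$. Almost surely, every initial segment of the sample lies within one passage through some column. By Lemma~\ref{struct}, the record lies in a passage through $\mathcal C_j$, because $\tau$ does not extend $a|j$. It therefore lies inside one of the words $v_i$ of that passage. Since $\tau\sqsupset a|(j-1)$ and $w\in D_j(\tau)$, we have $w\in B_j(\rho_i)$. The marker $[a|j]$ just before this $v_i$ has a larger code than $[\tau]$, so it was not read. Hence the sample starts inside this block $[a|j]v_i$, and $Z_j$ occurs.

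Thus, almost surely outside $\bigcup_jZ_j$, all answers are correct. By Lemma~\ref{erg}, only countably many other ergodic measures remain. Each of them is estimated by an estimator that ignores the sample.
\end{proof}

\subsection{Construction of a process that is not estimated}\label{sec-neg}

\begin{proposition}\label{neg}
If $\WF(T)=\emptyset$, then $X_T$ is not estimable.
\end{proposition}

Suppose otherwise. By Theorem~\ref{th1} there is a function $e$ whose pieces (\ref{piece}) cover the ergodic measures of $X_T$. We construct $a$ such that $P_a$ lies in no piece.

A \emph{condition} is a pair $(\sigma,g)$ of a history and a function $g:\Nb\to\Nb$. A history $\rho$ \emph{obeys} $(\sigma,g)$ if $\rho\sqsupseteq\sigma$ and every marker $[\tau]$ of $u_\rho$ with $\tau\sqsupset\sigma$ satisfies
\[
c(\tau|j)\ge g(j)\qquad(|\sigma|<j\le|\tau|).
\]
An infinite history obeys $(\sigma,g)$ if its initial segments of length at least $|\sigma|$ do. We say that $(\sigma',g')$ \emph{refines} $(\sigma,g)$ if $\sigma'$ obeys $(\sigma,g)$ and $g'\ge g$.

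By Lemma~\ref{struct}, a history that obeys a refinement also obeys the original condition. By the same lemma, if $\rho$ obeys $(\sigma,g)$, then so does every history between $\sigma$ and $\rho$. Also, $\sigma(\sigma;R)$ obeys $(\sigma,g)$ for all large $R$.

\begin{lemma}\label{dense}
Let $E=E(V,\alpha,\beta)$ be a piece. Every condition has a refinement such that $P_a\notin E$ for all infinite histories $a$ obeying it.
\end{lemma}

\begin{proof}
Suppose that this fails for $(\sigma,g)$. Then every refinement of $(\sigma,g)$ is obeyed by some $a$ with $P_a\in E$. Let $n:=|\sigma|+1$, and fix a rational $\eta\in(0,1)$ with $(1-\eta)\beta>\alpha$.

For a history $\tau$, let $x_\tau$ be the word $1[\tau]$. Thus $\pi_\rho(x_\tau)$ is the number of markers $[\tau]$ in $u_\rho$, divided by $|u_\rho|$. Put $q_\tau:=\pi_\tau(x_\tau)>0$. By Lemma~\ref{struct},
\begin{equation}\label{freq}
(1-2^{-c(\tau)-2})\,q_\tau\le\pi_\rho(x_\tau)\le q_\tau\qquad(\rho\sqsupseteq\tau).
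\end{equation}
Define the compact set
\[
F_\tau:=\{Q\in V\mid Q(x_\tau)\le(1-\eta)q_\tau\}.
\]
Call a history $\rho$ \emph{good} if it obeys $(\sigma,g)$, its $n$th instruction exists and is plain, and
\begin{equation}\label{good}
\forall Q\in F_{\rho|n}\qquad e(\pi_\rho,Q)>\beta .
\end{equation}

\emph{Step 1: for every $h\in\Nb^\Nb$ there is a good $\rho$ with $B_n(\rho)\subseteq D(h)$.}
Choose $\tau=\sigma(\sigma;R)$ with $c(\tau)\ge g(n)$ and $2^{-c(\tau)}<\eta$. Choose $g'\ge g$ with $g'(n+i)\ge h_i$ for all $i$. Then $(\tau,g')$ refines $(\sigma,g)$, so it is obeyed by some $a$ with $P_a\in E$.

By (\ref{freq}), $P_a\notin F_\tau$. Hence $e(P_a,Q)>\beta$ for all $Q\in F_\tau$. By lower semicontinuity and compactness of $F_\tau$, the same holds with any measure near $P_a$ in place of $P_a$. So $\rho:=a|m$ is good for large $m$.

Let $[\tau']$ be a marker of $u_\rho$ with $\tau'\sqsupset\sigma$. Since the last instruction of $\tau$ is plain, Lemma~\ref{struct} gives $\tau'\sqsupseteq\tau$. Therefore $c(\tau'|(n+i))\ge h_i$ for $1\le i\le|\tau'|-n$, and $D_n(\tau')\subseteq D(h)$. This proves Step 1.

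\emph{Step 2: choice of the imitations.}
Put $\delta:=2^{-n-2}$. In the space of continuous functions on $\Omega$, consider the convex hull of the indicators of the sets $B_n(\rho)$, with $\rho$ good. Suppose that it is disjoint from the open convex set $\{\varphi\mid\max\varphi<\delta\}$. The Hahn--Banach theorem then gives a separating functional. It is positive, because the open set is closed under subtracting nonnegative functions. After normalization it is a probability measure $\nu$ with $\nu(B_n(\rho))\ge\delta$ for all good $\rho$. This contradicts Step 1 and Lemma~\ref{trees}(ii).

So some convex combination of these indicators has maximum below $\delta$, and we may take its weights to be rational. This gives a list $\rho_1,\ldots,\rho_M$ of good histories, with repetitions, such that each $w\in\Omega$ lies in at most $\delta M$ of the sets $B_n(\rho_i)$. By repeating the list, we may assume that $N:=M/(1-\eta)$ is an integer. Put $\rho_i:=\sigma$ for $M<i\le N$.

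Conditions (a) and (b) hold, so
\[
\sigma_R:=\sigma(\rho_1,\ldots,\rho_N;R)
\]
is a history for every $R$. It obeys $(\sigma,g)$ when $R\ge g(n)$, because its markers are $[\sigma_R]$ and those of the words $u_{\rho_i}$.

\emph{Step 3: the mixture lies outside the closure of $E$.}
Let $\mu:=\frac1N\sum_{j=1}^N\pi_{\rho_j}$. Fix $i\le M$, and put $\tau:=\rho_i|n$. If $\rho_j$ does not extend $\tau$, then either $\rho_j=\sigma$ or its $n$th instruction is a different plain one. In both cases $[\tau]$ is not a marker of $u_{\rho_j}$. If $\rho_j$ extends $\tau$, then $j\le M$ and (\ref{freq}) applies. Hence
\[
\mu(x_\tau)\le(M/N)q_\tau=(1-\eta)q_\tau.
\]
So if $\mu\in V$, then $\mu\in F_{\rho_i|n}$ for all $i\le M$. In that case (\ref{good}) and $e\ge0$ give
\[
e(\mu,\mu)\ge\frac1N\sum_{i=1}^Me(\pi_{\rho_i},\mu)>(1-\eta)\beta>\alpha .
\]
Whether or not $\mu\in V$, it therefore lies outside the closed set $\{P\in V\mid e(P,P)\le\alpha\}$, which contains $E$.

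By (\ref{mix}) and (\ref{close}), $P_a\to\mu$ as $R\to\infty$, uniformly over $a\sqsupset\sigma_R$. For large $R$, the refinement $(\sigma_R,g)$ is thus obeyed by no $a$ with $P_a\in E$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{neg}]
Enumerate the pieces. Starting from any condition, apply Lemma~\ref{dense} to each piece in turn, and append a plain instruction with large $R$ after each application. The union $a$ of the resulting histories is infinite and obeys all the conditions chosen. So the ergodic measure $P_a$ lies in no piece, a contradiction.
\end{proof}

\subsection{Completeness}

A sequence of estimators $(f_j)$ is coded by a real. The statement ``if $P\in K(X)$ is ergodic, then some $f_j$ estimates $P$'' is Borel in $X$, $P$ and this real. Estimability of $X$ says that there is a sequence for which the statement holds for all $P$. So the estimable subshifts form a $\Sig$ set.

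By Propositions~\ref{pos} and~\ref{neg} and Lemma~\ref{lang}, the continuous map $T\mapsto X_T$ reduces $\{T\mid\WF(T)\ne\emptyset\}$ to this set. Its values have zero entropy by Lemma~\ref{erg}.

For minimal subshifts we use two published results.
\begin{itemize}
\item Every nonempty compact metrizable Choquet simplex is affinely homeomorphic to $K(X')$ for a binary Toeplitz subshift $X'$, and such subshifts are minimal (Downarowicz \cite{down}).
\item Let $H\subseteq Z\subseteq\Omega$. Suppose that every $\Sig$ subset of $\Omega$ is the preimage of $H$ under a map $\Omega\to Z$ that is measurable for the Selivanovski $\sigma$-algebra, which contains all analytic sets. Then the same holds with continuous maps $\Omega\to Z$ (Pawlikowski \cite{pawl}).
\end{itemize}

The minimal subshifts form a Borel set $Z$, and $X\mapsto K(X)$ is a Borel map into the compact sets of stationary measures. The simplices $K(X_T)$ and $K(X')$ are affinely homeomorphic if and only if some compact convex set of pairs of measures is the graph of a bijection between them. Hence
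\[
\{(T,X')\mid X'\in Z,\ K(X')\text{ is affinely homeomorphic to }K(X_T)\}
\]
is analytic. By Downarowicz's theorem its section at every $T$ is nonempty. The Jankov--von Neumann theorem \cite{kechris} gives a selection $T\mapsto X'_T$ that is measurable for the $\sigma$-algebra generated by the analytic sets.

By Corollary~\ref{cor1}(i), $X'_T$ is estimable if and only if $\WF(T)\neq\emptyset$. Identify $\{0,1\}^S$ with $\Omega$, and apply Pawlikowski's theorem with $H$ the set of estimable minimal subshifts. This completes the proof of Theorem~\ref{th2}.\qed

\subsection{Proof of Corollary 3}

The classes in this subsection are lightface. By the normal form theorem \cite{mosch}, there is a uniformly computable sequence of trees $T_i$ such that $I:=\{i\mid\WF(T_i)\ne\emptyset\}$ is not $\Pi^1_2$. The subshifts $X_{T_i}$ have zero entropy and uniformly decidable languages. By Propositions~\ref{pos} and~\ref{neg}, $X_{T_i}$ is estimable exactly when $i\in I$.

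Let $I_z$ be the set of $i$ such that every ergodic measure of $X_{T_i}$ is estimated by an estimator that is partial computable in $z$. There are countably many such estimators, so $I_z\subseteq I$. The condition defining $I_z$ is $\Pi^1_1$ in $(i,z)$. Since $z$ is $\Delta^1_2$, the singleton $\{z\}$ is $\Sigma^1_2$, and hence $I_z$ is $\Pi^1_2$. So there is $i\in I\setminus I_z$, and $X_{T_i}$ is the required subshift.\qed

\end{document}
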